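# Adaptive Linear Quadratic Control of Noise-Free Drifting Systems: A Tight $\delta^{6/5}$ Law for the Frozen-Time Optimality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy gradient adaptive control (PGAC) follows the frozen-time linear quadratic regulator of an unknown plant drifting by $\delta$ per step. Without noise, its average optimality gap is known to be $O(\delta)$ if the closed-loop data are persistently exciting. We find the best possible gap when the controller has to generate this excitation itself. The plant starts from a known interior point of a compact set of controllable pairs with invertible state matrix, and it stays in that set. For small $\delta$ and no process noise, the minimax average gap is of order $\delta^{6/5}$. This holds without additive probing, and with bounded probing if the guarantee is uniform in the initial state. The lower bound covers all causal randomized controllers, and a deterministic PGAC method with rare gain pulses attains it. If the root-mean-square gain increment is limited to $v$, where $v$ is at least a large multiple of $\delta$, the minimax gap is of order $\delta^{6/5}+\delta^2v^{-4/3}$. For piecewise-constant plants whose dwell time $\tau$ exceeds a dimension-dependent constant, it is of order $\delta^2/\tau$.

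**Keywords:** Adaptive control; linear quadratic regulator; time-varying systems; fundamental limitations.

## 1 Introduction

An adaptive controller for a linear time-varying (LTV) plant can never stop learning. Stability alone may be obtained without persistent excitation, for example by certainty equivalence on a small parameter set [2]. Tracking the optimal gain requires more, because data generated under a fixed gain reveal at most the closed-loop matrix, which does not determine the linear quadratic regulator (LQR) [3].

Zhao and Dörfler [1] recently gave a tracking guarantee for policy gradient adaptive control (PGAC). Their method estimates a local model by normalized sliding-window least squares and takes one gradient step per sample. For a drift of $\delta$ per step and no noise, they bound the long-run average frozen-time optimality gap by $O(\delta)$. The bound does not involve the initial state, and their discussion includes the case with neither noise nor probing. They also emphasize that gradient steps keep the gain variation small.

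The LQR cost is quadratic near its minimizer [4], so one might expect their bound to improve to $O(\delta^2)$. However, [1] assumes a fixed level of normalized excitation. When probing is absent, or small relative to the state, this excitation must come from moving the gain, and such movement contributes to the gap. This paper determines the resulting limit.

The closest lower bounds concern noisy plants. Simchowitz and Foster [5] proved that $\sqrt T$ regret is unavoidable for time-invariant LQR. Luo, Gupta and Kolar [6] found the optimal dynamic regret under a total-variation budget, up to logarithms. Their rate corresponds to $\delta^{2/5}$ per step. Both lower bounds rely on additive stochastic noise and give nothing in its absence. Earlier limitations for time-varying plants address identification [7], stochastic parameter models [8], and bursting under insufficient excitation [9]. To our knowledge, neither the noise-free minimax gap nor its dependence on the gain variation was known.

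Our contributions are as follows. They concern small $\delta$ and controllable plants with invertible state matrix that start from a known model.

- We show that the drift can conceal the controller's experiments even without noise. For every controller, the worst-case average gap plus the relative probing power is at least of order $\delta^{6/5}$. A finer inequality relates the gap to the gain variation.
- We attain these bounds by PGAC with rare gain pulses, which needs no excitation assumption and is practically exponentially stable. In the noise-free case, this gives the optimal trade-off between gap and variation up to constants. For deterministic controllers without probing, the best *peak* gap is of order $\delta$.
- We prove that the noise-free minimax gap drops to order $\delta^2/\tau$ once the plant has a dwell time $\tau$ above a constant that depends only on the dimensions.

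Section 2 collects preliminaries, and Section 3 states the problems. Section 4 presents the results, which Section 5 illustrates on a scalar plant. Section 6 concludes. The proofs are in the Appendix.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\langle\cdot,\cdot\rangle$ for the associated inner product, and $\underline\sigma$ for the smallest singular value. We use the convention $0/0=0$.

### 2.1 The frozen-time LQR

Fix $Q,R\succ0$. For a model $\theta=[B,A]$ with $n$ states and $m$ inputs, the cost of a stabilizing gain $K$ is
$$C_\theta(K)=\operatorname{Tr}\big((Q+K^\top RK)\Sigma\big),\qquad \Sigma=I+(A+BK)\Sigma(A+BK)^\top .$$
For all other gains, set $C_\theta(K)=\infty$. Let $K^*(\theta)$, $C^*_\theta$ and $P^*(\theta)$ be the optimal gain, the optimal cost and the stabilizing Riccati solution. The following facts are standard. The direction in (iii) is the one used in [5], building on [3].

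**Lemma 1.** *The maps $K^*$ and $P^*$ are analytic on the set of controllable pairs. With $F^*=A+BK^*$, the following hold.*

*(i) $C_\theta(K)-C_\theta^*\ge\underline\sigma(R)\|K-K^*\|^2$ for all $K$.*

*(ii) If $A$ is invertible, then so is $F^*$.*

*(iii) For $\Lambda\in\mathbb R^{n\times m}$, the derivative of $K^*$ in the direction $[\Lambda,-\Lambda K^*]$ is $-(R+B^\top P^*B)^{-1}\Lambda^\top P^*F^*$.*

### 2.2 Policy gradient adaptive control

Consider the plant and the feedback
$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad u_t=K_tx_t+e_t,\tag{1}$$
where $\|w_t\|\le w_m$ and $e_t$ is a probing signal. PGAC takes the gradient step of [10], with stepsize $\eta$, on the cost of an estimated model.

Let $d_t=[u_t^\top,x_t^\top]^\top$. It is assumed in [1] that $\|e_t\|\le e_m$, and that the average of $d_sd_s^\top/(1+\|d_s\|^2)$ over every window of length $\ell$ is at least $\gamma^2I$. Under smallness conditions, [1, Theorem 1] then bounds the average gap over $T$ steps by
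$$O\Big(\frac1{\eta T}+\frac\delta\eta+\frac{\ell\delta+w_m}{\gamma}\Big).\tag{2}$$

**Remark 1 (The source of excitation).** Test the averaged matrix with $[a^\top,-a^\top K_t]^\top$, where $\|a\|=1$. This gives
$$\gamma^2\le\frac1\ell\sum_{s=t-\ell}^{t-1}\frac{\|(K_s-K_t)x_s+e_s\|^2}{1+\|x_s\|^2}.$$
Thus, if $e_m=0$ or the state is large, the gain variation limits $\gamma$.

## 3 Problem formulations

**Assumption 1.** The models $\theta_t=[B_t,A_t]$ lie in a compact set $\Theta$ of controllable pairs with invertible $A$. For $t<0$, they equal a known interior point $\theta^\circ$ of $\Theta$.

Invertibility holds for every plant obtained by zero-order-hold sampling of a finite-dimensional linear system. Assumption 1 is in force throughout. Unless stated otherwise, constants depend only on $(\Theta,\theta^\circ,Q,R)$, and $\asymp$ denotes equality up to such constants. The constants $\nu_i$ are numbered afresh in each statement.

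**Definition 1 (Plant classes).** The class $\mathcal P(\delta)$ consists of the sequences with $\|\theta_t-\theta_{t-1}\|\le\delta$ for all $t$. In the subclass $\mathcal P(\delta,\tau)$, the instants with $\theta_t\ne\theta_{t-1}$ are at least $\tau$ steps apart.

**Definition 2 (Controller).** A controller chooses $(K_t,e_t)$ as a measurable function of $x_0,\dots,x_t$ and a random seed. It may know $\Theta$, $\theta^\circ$, $\delta$, $\tau$ and the horizon.

Write $K_t^*=K^*(\theta_t)$ and $g_t=C_{\theta_t}(K_t)-C^*_{\theta_t}$. We define the average gap, the gain variation and the relative probing power by
$$G_T=\frac1T\sum_{t=0}^{T-1}g_t,\qquad V_T=\frac1T\sum_{t=1}^{T-1}\|K_t-K_{t-1}\|^2,\qquad E_T=\frac1T\sum_{t=0}^{T-1}\beta_t^2,$$
where $\beta_t=\min\{1,\|e_t\|/\|x_t\|\}$. The quantity bounded in (2) is $G_T$.

**Problem 1.** Find the smallest worst-case average gap on $\mathcal P(\delta)$, with and without a limit on the gain variation.

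**Problem 2.** Find the smallest worst-case average gap on $\mathcal P(\delta,\tau)$.

## 4 Minimax tracking of the frozen-time LQR

We begin with a lower bound for all controllers. We then give a PGAC method that attains it, and finally treat piecewise-constant plants.

### 4.1 A lower bound for slowly time-varying systems

Expectations in the following statements are over the controller's seed.

**Theorem 1.** *Let $w_t\equiv0$. There exist constants $\nu_1,\dots,\nu_5>0$ such that the following hold for every controller and every $x_0\ne0$.*

*(i) If $N$ is an integer with $\nu_1\le N\le\nu_2\delta^{-2/3}$ and $T\ge4N$, then some plant in $\mathcal P(\delta)$ gives*
$$\mathbb E\Big[\frac{G_T}{(N\delta)^2}+N^3(V_T+E_T)\Big]\ge\nu_3.\tag{3}$$

*(ii) If $\delta\le\nu_4$ and $T\ge4\lceil\delta^{-2/5}\rceil$, then some plant in $\mathcal P(\delta)$ gives*
$$\mathbb E[G_T+E_T]\ge\nu_5\,\delta^{6/5}.\tag{4}$$

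*(iii) There is a finite $X(\delta,T)$, independent of the controller, with the following property. If $\|e_t\|\le e_m$ for all $t$ and $\|x_0\|>X(\delta,T)e_m$, then (i) and (ii) hold with $E_T$ deleted.*

We make three remarks on Theorem 1.

First, the plant is a fixed sequence that does not react to the seed. The controller measures the state exactly and may use unlimited computation.

Second, the construction divides the drift budget into two parts. One part moves the plant along the direction in Lemma 1(iii), which changes the optimal gain but preserves the nominal closed loop. The other part makes $A_t$ perform a random walk. The increments of this walk conceal the response to the increments of the gain, which is why $V_T$ appears in (3).

Third, part (iii) limits how far (2) can be improved. With bounded probing, no controller can guarantee an average gap of $o(\delta^{6/5})$ uniformly in the initial state.

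### 4.2 Policy gradient adaptive control with gain pulses

Set $L=n+m(n+1)$, and choose a period $N\ge2L$ and an amplitude $\rho>0$. Let $\omega_t$ be the $j$-th unit vector of $\mathbb R^m$ when $t\bmod N=j(n+1)-1$ for some $j\in\{1,\dots,m\}$. Let $\omega_t=0$ otherwise. We call the first $L$ steps of each period a *burst*.

> **Algorithm 1 (PGAC with gain pulses).** Choose $\bar K_0$, $\eta>0$ and $e_m\ge0$. For $t=0,1,\dots$:
>
> 1. Apply (1) with $K_t=\bar K_t+\rho\,\omega_tx_t^\top/\|x_t\|$ and $e_t=e_m\omega_t$.
> 2. If $t\bmod N=L-1$, replace the model estimate by $\hat\theta=[x_{t-L+2},\dots,x_{t+1}]\,[d_{t-L+1},\dots,d_t]^\dagger$.
> 3. If $t\bmod N<L$, set $\bar K_{t+1}=\bar K_t$. Otherwise, set $\bar K_{t+1}=\bar K_t-\eta\nabla C_{\hat\theta}(\bar K_t)$.

The pulses are part of $K_t$, so they are charged to both $G_T$ and $V_T$. Probing in proportion to the signal size is an established device [11], [12]. The optimal rate comes from the spacing and amplitude of the pulses.

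### 4.3 Certificates for slowly time-varying systems

Let $\psi=w_m/e_m$. We first bound the identification error of one burst. The argument is a quantitative form of the fundamental lemma [13], [14], specialized to isolated pulses.

**Lemma 2.** *For each $\kappa\ge1$, there exist $\nu_1,\nu_2>0$, depending also on $\kappa$, with the following property. Suppose that a burst starts at time $t$ with*
$$\|\bar K_t\|\le\kappa,\qquad\|(A_t+B_t\bar K_t)^{-1}\|\le\kappa,\qquad\|x_t\|+e_m>0,$$
*and that the plant changes by at most $\delta'$ per step within the burst. If $\rho+\delta'/\rho+\psi\le\nu_1$, then the resulting estimate satisfies*
$$\|\hat\theta-\theta_t\|\le\nu_2(\delta'/\rho+\psi).$$

Define
$$z_0=\|\bar K_0-K_0^*\|,\qquad\epsilon=\delta\Big(N+\frac1\rho+\frac1\eta\Big)+\psi.$$

**Theorem 2.** *There exist constants $\nu_1,\nu_2>0$ and $\nu_3\in(0,1)$ such that the following holds. Suppose that $\max\{z_0,\rho,\eta,\epsilon\}\le\nu_1$ and $\|x_0\|+e_m>0$. Then, for every plant in $\mathcal P(\delta)$ and all noise bounded by $w_m$, Algorithm 1 is well defined and*
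$$\|x_t\|\le\nu_2(1-\nu_3)^{t-s}\|x_s\|+\nu_2(e_m+w_m),\qquad t\ge s\ge0.\tag{5}$$
*Moreover, $g_t\le\nu_2(z_0^2+\epsilon^2+\rho^2)$ for all $t$, and for $T\ge N$,*
$$G_T\le\nu_2\Big(\frac{z_0^2}{\eta T}+\epsilon^2+\frac{\rho^2}N\Big),\qquad V_T\le\nu_2\Big(\frac{\eta z_0^2}{T}+\eta^2\epsilon^2+\frac{\rho^2}N\Big).\tag{6}$$

For small $\delta$ and $\psi$, take $N=\lceil\delta^{-2/5}\rceil$, $\rho=1/N$ and any $\eta\in[1/N,\nu_1]$. Then
$$G_T=O\Big(\frac{z_0^2}{\eta T}+\delta^{6/5}+\frac{w_m^2}{e_m^2}\Big)$$
uniformly in the initial state. Compared with (2), the dependence on $\delta$ is better and no excitation is assumed. In return, we require invertible $A_t$ and a near-optimal initial gain, such as $K^*(\theta^\circ)$.

To combine the two theorems, let $w_t\equiv0$ and fix $e_m\ge0$. Consider the controllers with $\|e_t\|\le e_m$ that satisfy $\limsup_{T}\sup\mathbb EV_T\le v^2$, and define
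$$\mathcal G(\delta,v)=\inf_{\text{such controllers}}\ \limsup_{T\to\infty}\ \sup\ \mathbb EG_T .$$
Both suprema range over $\mathcal P(\delta)$ and $x_0\ne0$.

**Corollary 1.** *There exist $\nu_1,\nu_2>0$ such that, for $\delta\le\nu_1$ and $\nu_2\delta\le v\le\infty$,*
$$\mathcal G(\delta,v)\asymp\delta^{6/5}+\delta^2v^{-4/3}.$$

A limit on the gain variation therefore leaves the order of the gap unchanged down to $v\asymp\delta^{3/5}$. If the gain may move only a constant factor faster than the plant, the best gap is of order $\delta^{2/3}$.

The next result explains why Algorithm 1 concentrates its experiments in time. A deterministic controller cannot keep the gap of order $\delta^{6/5}$ at every step.

**Proposition 1.** *Let $w_t\equiv0$, $e_t\equiv0$ and $x_0\ne0$. For small $\delta$, the infimum over deterministic controllers of $\sup_{\mathcal P(\delta)}\sup_tg_t$ is of order $\delta$.*

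### 4.4 Certificates for piecewise-constant systems

The plant in the proof of Theorem 1 changes at every step. If it instead rests between switches, then most bursts see a constant model, and a median removes the effect of the others.

Consider Algorithm 1 with $N=2L$, $\rho=\delta/\sqrt\tau$ and $\bar K_0=K^*(\theta^\circ)$. In the gradient step, use the entrywise median of the three latest burst estimates. Estimates that are not yet available are set to $\theta^\circ$.

**Theorem 3.** *There exist constants $\nu_1,\nu_2,\nu_3>0$ and a constant stepsize $\eta$ such that the following hold for $\delta\le\nu_1$ and $T\ge\tau\ge6L$.*

*(i) If $\psi\le\nu_1$ and $\|x_0\|+e_m>0$, then on every plant in $\mathcal P(\delta,\tau)$ the median algorithm satisfies a bound of the form (5), and*
$$G_T\le\nu_2\big(\delta^2/\tau+\psi^2\big).$$

*(ii) If $w_t\equiv0$, then for every controller and initial state, some plant in $\mathcal P(\delta,\tau)$ gives $\mathbb EG_T\ge\nu_3\delta^2/\tau$.*

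A dwell time independent of $\delta$ thus raises the exponent from $6/5$ to $2$. The entire drift contribution also vanishes as $\tau\to\infty$, whereas the bound of [1, Theorem 2] retains a term of order $\delta/\gamma$. Related separations between gradual and abrupt change are known for noisy problems [6], [15].

### 4.5 Discussions

The threshold $X(\delta,T)$ in Theorem 1(iii) is very large, and its purpose is to rule out guarantees that are uniform in the initial state. For a fixed initial state and $e_m>0$, the relevant statement is (4). It says that additive probing can reduce the nominal gap below order $\delta^{6/5}$ only by spending that much relative probing power.

The lower bound does not depend on the state tending to zero. Its proof is unchanged if a known exogenous sequence is added to the right-hand side of the plant equation.

The hard plants are rough, as the drift bound of [1] permits, and smoother drift may allow a smaller gap. We do not optimize the dependence of the constants on the dimensions, and we make no optimality claim for the noise term $\psi^2$. The tunings use knowledge of $\delta$ and $\tau$.

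## 5 A scalar case study

The following calculation illustrates the exponents and is not used in the proofs. For $x_{t+1}=(a_t+b_tk_t)x_t$, the controller observes $y_t=a_t+b_tk_t$ exactly. Applying the gains $k$ and $k+\rho$ in consecutive steps gives
$$\frac{y_{t+1}-y_t}{\rho}=b_{t+1}+\frac{(a_{t+1}-a_t)+k(b_{t+1}-b_t)}{\rho}.$$
The experiment costs order $\rho^2$ and determines $b$ to within order $\delta/\rho$. Over the next $N$ steps, the estimate ages by at most $N\delta$. Repeating the experiment every $N$ steps therefore costs about
$$\rho^2/N+(\delta/\rho)^2+(N\delta)^2$$
per step. The three terms balance at $\rho=1/N=\delta^{2/5}$.

The table lists the noise-free orders that Theorem 2 guarantees in any dimension, with $\eta=\rho$ and $\bar K_0=K^*(\theta^\circ)$.

| Objective | $N$ | $\rho$ | Peak gap | Average gap | Variation $V_T$ |
|---|---|---|---|---|---|
| Best peak gap | $2L$ | $\delta^{1/2}$ | $\delta$ | $\delta$ | $\delta$ |
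| Best average gap | $\delta^{-2/5}$ | $\delta^{2/5}$ | $\delta^{4/5}$ | $\delta^{6/5}$ | $\delta^{6/5}$ |
| Gain as slow as the plant | $\delta^{-2/3}$ | $\delta^{2/3}$ | $\delta^{2/3}$ | $\delta^{2/3}$ | $\delta^2$ |

## 6 Conclusions

Parameter drift limits the tracking of the frozen-time LQR even without process noise. Under Assumption 1, with bounded probing and guarantees uniform in the initial state, the noise-free minimax average gap is of order $\delta^{6/5}$. PGAC with rare gain pulses attains this rate and the optimal trade-off with gain variation. Singular state matrices, smoother drift, and dwell times between $2$ and $6L-1$ remain open.

# Appendix

Below, $M$ and $c$ denote positive constants that may change from line to line. By Lemma 1 and compactness, $K^*$ and $P^*$ are Lipschitz on $\Theta$.

## A Proof of Lemma 1

The pair $(P,K)=(P^*,K^*)$ solves
$$P=Q+K^\top RK+F^\top PF,\qquad RK+B^\top PF=0,\qquad F=A+BK.\tag{7}$$
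By the second equation, the derivative of the first with respect to $K$ vanishes. The Jacobian in $(P,K)$ is therefore block triangular. Its diagonal blocks, $X\mapsto X-F^\top XF$ and multiplication by $R+B^\top PB$, are invertible. The implicit function theorem gives analyticity.

Part (i) follows from $\Sigma\succeq I$ and the completion-of-squares identity
$$C_\theta(K)-C^*_\theta=\operatorname{Tr}\big(\Sigma(K-K^*)^\top(R+B^\top P^*B)(K-K^*)\big).$$
Part (ii) follows from $(I+BR^{-1}B^\top P^*)F^*=A$.

Along the direction in (iii), we have $\dot F=B\dot K$. Differentiating the first equation of (7) gives $\dot P=F^\top\dot PF$, so $\dot P=0$. The second equation then gives $(R+B^\top PB)\dot K+\Lambda^\top PF=0$. ∎

## B Proof of Theorem 1

We first record a stopped version of Le Cam's two-point bound [16]. Call a random $n\times n$ matrix *standard* if its entries are independent with density $f(z)=\cos^2(\pi z/2)$ on $[-1,1]$.

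**Lemma 3.** *Let $\xi$ be a uniform sign and let $Z_1,\dots,Z_p$ be standard matrices, all independent. Let $Y_0=0$ and*
$$Y_k=Y_{k-1}+Z_k+\xi\mu_k,$$
*where $\mu_k$ is a measurable function of $Y_1,\dots,Y_{k-1}$. Then every estimator $\hat\xi(Y_1,\dots,Y_p)$ satisfies*
$$\Pr\Big(\hat\xi=\xi,\ \sum_{k=1}^p\|\mu_k\|^2\le\frac1{250}\Big)\le\frac35 .$$

*Proof.* The affinity of two densities is the integral of their geometric mean. The function $\sqrt f$ is absolutely continuous on $\mathbb R$, and $\|(\sqrt f)'\|_{L^2}^2=\pi^2/4$. The affinity of $f(\cdot-a)$ and $f(\cdot+a)$ is therefore
$$1-\tfrac12\big\|\sqrt f(\cdot-a)-\sqrt f(\cdot+a)\big\|_{L^2}^2\ge1-\tfrac{\pi^2}2a^2\ge1-5a^2.$$
Multiplying over the entries shows that the laws of $Z_k+\mu$ and $Z_k-\mu$ have affinity at least $1-5\|\mu\|^2$.

Put $b=1/250$, and replace $\mu_k$ by $\mu_k'=\mu_k\mathbf 1\{\sum_{i\le k}\|\mu_i\|^2\le b\}$. For each sign, this leaves the density of $(Y_1,\dots,Y_p)$ unchanged on the set $\{\sum_k\|\mu_k\|^2\le b\}$. It thus suffices to bound the success probability in the modified experiment.

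Given $Y_1,\dots,Y_k$, we claim that the two conditional laws of the remaining observations have affinity at least
$$a_k=1-5\Big(b-\sum_{i\le k}\|\mu_i'\|^2\Big).$$
This is clear for $k=p$. Since $a_k$ depends only on $Y_1,\dots,Y_{k-1}$, integrating over $Y_k$ gives the lower bound $(1-5\|\mu_k'\|^2)a_k\ge a_{k-1}$. The claim follows by backward induction.

The two full laws thus have affinity at least $49/50$. Their total variation distance is at most $\sqrt{1-(49/50)^2}\le1/5$, so the success probability is at most $(1+1/5)/2$. ∎

We now construct one random plant that is hard for all controllers. It consists of independent epochs, as is usual in lower bounds for nonstationary problems [6], [15].

**Step 1: The random plant.** Write $\theta^\circ=[B,A]$ and $K^\circ=K^*(\theta^\circ)$. Fix $\Lambda$ with $\|\Lambda\|=1$, and put $\Xi=[\Lambda,-\Lambda K^\circ]$. Let $J$ be the derivative of $K^*$ at $\theta^\circ$ along $\Xi$. By Lemma 1(ii) and (iii), $J\ne0$. Set $\lambda=c_0\delta$ with $c_0=1/(\|\Xi\|+3n)$.

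Divide time into epochs of length $4N$. For each epoch, draw a uniform sign $\xi$ and standard matrices $Z_1,\dots,Z_{2N}$. Put $S_k=Z_1+\dots+Z_k$ and $S_0=0$. For each time $t\ge0$, also draw $\zeta_t$ uniformly from $[-1,1]$. All these variables are independent of each other and of the seed.

If $t$ has position $k\in\{0,\dots,4N-1\}$ in its epoch, set $k'=\min\{k,4N-k\}$ and
$$\theta_t=\theta^\circ+\lambda\big(\xi k'\,\Xi+[0,\ S_{k'}+\zeta_tI]\big).\tag{8}$$
Every increment has norm at most $\lambda(\|\Xi\|+n+2\sqrt n)\le\delta$, and $\|\theta_t-\theta^\circ\|\le3N\delta$. The hypothesis on $N$ gives
$$(N\delta)^2\le N^3\delta^2\le\nu_2^3.\tag{9}$$
For small $\nu_2\le1$, every realization therefore lies in $\mathcal P(\delta)$. In the rest of this proof, expectations include the random plant.

**Step 2: The state does not vanish.** We can write $x_{t+1}=v_t+\lambda\zeta_tx_t$, where $(v_t,x_t)$ is independent of $\zeta_t$. For $x_t\neq0$ and $a\in(0,1)$, projecting onto $x_t$ gives
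$$\Pr\big(\|x_{t+1}\|\le a\lambda\|x_t\|\ \big|\ v_t,x_t\big)\le a.$$
Hence $x_t\ne0$ for all $t$ almost surely. Moreover, with probability at least $1-aT$, we have $\|x_t\|\ge(a\lambda)^T\|x_0\|$ for all $t\le T$. If $\|e_t\|\le e_m$, it follows that
$$\mathbb EE_T\le aT+\frac{e_m^2}{(a\lambda)^{2T}\|x_0\|^2}.\tag{10}$$

**Step 3: The information in one epoch.** Fix an epoch and index time by the position $k$ within it. Condition on the seed, on all $\zeta_t$, and on the variables of earlier epochs. Define
$$H_k=K_k+\frac{e_kx_k^\top}{\|x_k\|^2}-K^\circ,\qquad Y_k=S_k+\xi k\Lambda H_k .$$
Then $u_k=(K^\circ+H_k)x_k$ and $\Xi d_k=\Lambda H_kx_k$. For $0\le k\le2N$, (8) gives
$$x_{k+1}=\big(A+\lambda\zeta_kI+B(K^\circ+H_k)+\lambda Y_k\big)x_k .$$
Since $Y_0=0$, induction shows that $x_k$, $K_k$ and $H_k$ are almost surely functions of $Y_1,\dots,Y_{k-1}$. These functions are the same for both values of $\xi$. Thus Lemma 3 applies with $p=2N$ and
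$$\mu_k=\Lambda\big(H_k+(k-1)(H_k-H_{k-1})\big).$$

Define the loss of the epoch by
$$\Phi=\sum_{k=1}^{2N}\Big(\frac{\|K_k-K_k^*\|^2}{N^3\delta^2}+N^2\|K_k-K_{k-1}\|^2+N^2\beta_k^2\Big),$$
and let $\phi\in(0,1)$ be a small constant. On the event $\{\Phi\le\phi\}$, we have $\beta_k<1$ and hence $\beta_k=\|e_k\|/\|x_k\|$ for $1\le k\le2N$. Consequently,
$$\|H_k\|\le\|K_k-K_k^*\|+MN\delta+\beta_k,$$
and, for $k\ge2$,
$$\|H_k-H_{k-1}\|\le\|K_k-K_{k-1}\|+\beta_k+\beta_{k-1}.$$
On the same event, (9) now gives
$$\sum_{k=1}^{2N}\|\mu_k\|^2\le2\sum_{k=1}^{2N}\|H_k\|^2+8N^2\sum_{k=2}^{2N}\|H_k-H_{k-1}\|^2\le M(\phi+N^3\delta^2)\le\frac1{250},\tag{11}$$
provided that $\phi$ and $\nu_2$ are small enough.

**Step 4: A small loss reveals the sign.** Taylor expansion of $K^*$ at $\theta^\circ$ gives, for $1\le k\le2N$,
$$\|K_k^*-K^\circ-\xi k\lambda J\|\le M\big(\delta\|S_k\|+\delta+N^2\delta^2\big).$$
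Since $\mathbb E\|S_k\|\le n\sqrt k$, Markov's inequality shows that the event
$$\mathcal Z=\Big\{\sum_{k=1}^{2N}\|S_k\|\le5n(2N)^{3/2}\Big\}$$
has probability at least $4/5$. On $\{\Phi\le\phi\}$, the Cauchy–Schwarz inequality gives $\sum_{k=1}^{2N}\|K_k-K_k^*\|\le\sqrt{2\phi}\,N^2\delta$.

Consider $U=\sum_{k=1}^{2N}\langle K_k-K^\circ,J\rangle$, which is a function of the $Y_k$. On $\mathcal Z\cap\{\Phi\le\phi\}$, the preceding estimates yield
$$\xi U\ge N^2\delta\Big(2c_0\|J\|^2-M\big(N^{-1/2}+N\delta+\sqrt\phi\big)\Big).$$
This is positive if $\nu_1$ is large and $\nu_2,\phi$ are small. On this event, therefore, $\operatorname{sign}U=\xi$ and (11) holds. By Lemma 3, the event has probability at most $3/5$. It follows that $\Pr(\Phi\le\phi)\le4/5$, and so $\mathbb E\Phi\ge\phi/5$.

**Step 5: Summing over epochs.** The horizon contains $\lfloor T/(4N)\rfloor\ge T/(8N)$ complete epochs. Summing their losses and using Lemma 1(i), we obtain
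$$\mathbb E\Big[\frac{G_T}{\underline\sigma(R)(N\delta)^2}+N^3(V_T+E_T)\Big]\ge\frac\phi{40}.\tag{12}$$
This is (3) on average over the plant.

Next, the triangle inequality, Lemma 1(i) and the Lipschitz property of $K^*$ give $V_T\le M(G_T+\delta^2)$. For small $\delta$, the choice $N=\lceil\delta^{-2/5}\rceil$ is admissible, and (12) becomes
$$M\delta^{-6/5}\,\mathbb E[G_T+E_T]+M\delta^{4/5}\ge\phi/40 .$$
For small $\delta$, this is (4) on average over the plant.

For (iii), choose first $a$ and then $X(\delta,T)$ so that (10) gives $\mathbb EE_T\le c\delta^2$, with $c$ as small as needed. Since $N^3\delta^2\le1$ and $\delta^2\le\delta^{6/5}$, the term $E_T$ can be removed from both averaged inequalities at the cost of halving $\nu_3$ and $\nu_5$.

Finally, the plant is independent of the seed. By Fubini's theorem, each averaged inequality holds for at least one realization of (8). ∎

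## C Proof of Lemma 2

Constants in this proof may depend on $\kappa$. Shift time so that the burst occupies $0,\dots,L-1$. Write $[B,A]=\theta_0$, $F=A+B\bar K_0$ and $\varepsilon=\delta'/\rho+\psi$. Define
$$s_k=\|x_k\|+e_m/\rho,\qquad p_k=\rho s_k\omega_k .$$
Then $u_k=\bar K_0x_k+p_k$ and
$$x_{k+1}=Fx_k+Bp_k+q_k,\qquad q_k=(\theta_k-\theta_0)d_k+w_k .$$
Since $\|d_k\|\le Ms_k$ and $w_m\le\psi\rho s_k$, we have $\|q_k\|\le M\rho\varepsilon s_k$. Hence
$$(1/\kappa-M\rho)s_k\le s_{k+1}\le Ms_k .$$
For small $\rho$, all $s_k$ in the burst are thus within constant factors of $s_0>0$.

Fix a unit vector $(a,b)\in\mathbb R^m\times\mathbb R^n$, and put $y_k=a^\top p_k+b^\top x_k$. Let $\sum_{i=0}^n\chi_iz^{n-i}$ be the characteristic polynomial of $F$, with $\chi_0=1$. Define the row vectors
$$h_0=a^\top,\qquad h_l=b^\top F^{l-1}B\quad(1\le l\le n),\qquad f_l=\sum_{i=0}^l\chi_ih_{l-i}\quad(0\le l\le n).$$
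If all $f_l$ vanished, then all $h_l$ would vanish, and controllability would give $(a,b)=0$. The admissible pairs $(F,B)$ lie in a compact set of controllable pairs. Therefore some $f_l$ has an entry of absolute value at least $c$, say its $j$-th entry.

For $n\le k<L$, express $y_{k-n},\dots,y_k$ in terms of $x_{k-n}$ and the subsequent $p$'s and $q$'s. The Cayley–Hamilton theorem eliminates $x_{k-n}$ and gives
$$\Big|\sum_{i=0}^n\chi_iy_{k-i}-\sum_{i=0}^nf_ip_{k-i}\Big|\le M\rho\varepsilon s_0 .$$
Take $k=j(n+1)-1+l$, which lies in $[n,L-1]$. The interval $[k-n,k]$ contains only the $j$-th pulse, so the second sum has absolute value at least $c\rho s_0$. For small $\varepsilon$, we conclude that $\max_k|y_k|\ge c\rho s_0$.

This holds for every unit vector $(a,b)$. The linear map $(p_k,x_k)\mapsto d_k$ has a bounded inverse, so $D=[d_0,\dots,d_{L-1}]$ has full row rank and $\underline\sigma(D)\ge c\rho s_0$. Therefore
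$$\|\hat\theta-\theta_0\|=\big\|[q_0,\dots,q_{L-1}]D^\dagger\big\|\le M\varepsilon .$$
∎

## D Proofs of Theorem 2 and Corollary 1

Write $\|x\|_\theta^2=x^\top P^*(\theta)x$.

**Lemma 4.** *There exist $r,\alpha\in(0,1)$ and $\kappa\ge1$ with the following property. Let $\theta=[B,A]\in\Theta$, $z=\|K-K^*(\theta)\|\le2r$, $\|\hat\theta-\theta\|\le r$ and $0<\eta\le r$. Then:*

*(a) $K$ stabilizes $\hat\theta$, $\|K\|\le\kappa$ and $\|(A+BK)^{-1}\|\le\kappa$.*

*(b) $C_\theta(K)-C_\theta^*\le Mz^2$ and $\|\nabla C_{\hat\theta}(K)\|\le M(z+\|\hat\theta-\theta\|)$.*

*(c) $\|K-\eta\nabla C_{\hat\theta}(K)-K^*(\theta)\|\le(1-\alpha\eta)z+M\eta\|\hat\theta-\theta\|$.*

*(d) $\|(A+BK)x\|_\theta\le(1-\alpha)\|x\|_\theta$ for all $x$.*

*Proof.* The set $\{(\theta,K^*(\theta)):\theta\in\Theta\}$ is compact. On this set, the closed loop is stable and invertible, and the gradient vanishes. Lemma 1(i) shows that the Hessian in $K$ is at least $2\underline\sigma(R)I$, and (7) gives $F^{*\top}P^*F^*\preceq P^*-Q$.

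The cost is smooth in $(\theta,K)$ on a neighborhood of this set. For small $r$, continuity therefore gives (a), (b) and (d). It also places the Hessian between $\alpha I$ and $r^{-1}I$ on the ball $z\le2r$. The exact gradient step thus contracts the distance to $K^*(\theta)$ by the factor $1-\alpha\eta$. Replacing $\theta$ by $\hat\theta$ changes the step by at most $M\eta\|\hat\theta-\theta\|$, which proves (c). ∎

**Proof of Theorem 2.** Let $z_t=\|\bar K_t-K_t^*\|$. We show by induction that $z_t\le r$, which holds at $t=0$ for small $\nu_1$.

Suppose that $z_s\le r$ for all $s\le t$. Since $\rho\le r$, Lemma 4 applies to both $\bar K_s$ and $K_s$. If $e_m=0$, then $w_m=0$ because $\psi$ is finite, and (a) shows that the state stays nonzero. Thus Lemma 2 applies to every completed burst. At each gradient step $s\le t$, the estimate satisfies
$$\|\hat\theta-\theta_s\|\le M(\delta/\rho+\psi)+N\delta\le M\epsilon\le r,$$
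so the step is well defined.

Put $b_s=1$ at gradient steps and $b_s=0$ otherwise. By (c) and $\|K_{s+1}^*-K_s^*\|\le M\delta\le M\eta\epsilon$,
$$z_{s+1}\le(1-\alpha\eta b_s)z_s+M\eta\epsilon .$$
Since $N\ge2L$, any $l$ consecutive steps include at least $l/2-L$ gradient steps. Iterating gives
$$z_s\le Me^{-\alpha\eta s/2}z_0+M\epsilon,\qquad s\le t+1.\tag{13}$$
For small $\nu_1$, the right-hand side is at most $r$, which completes the induction.

By (b),
$$g_t\le M\big(z_t^2+\rho^2\|\omega_t\|^2\big),$$
$$\|K_{t+1}-K_t\|\le M\eta(z_t+\epsilon)+\rho\big(\|\omega_t\|+\|\omega_{t+1}\|\big).$$
For $T\ge N$, at most $2mT/N$ pulses occur before time $T$. Together with (13), these estimates prove the bound on $g_t$ and (6).

Finally, (d) and the Lipschitz property of $P^*$ give
$$\|x_{t+1}\|_{\theta_{t+1}}\le(1+M\delta)\big((1-\alpha)\|x_t\|_{\theta_t}+M(e_m+w_m)\big).$$
For small $\delta$, we have $(1+M\delta)(1-\alpha)\le1-\alpha/2$. The norms $\|\cdot\|_\theta$ are uniformly equivalent to $\|\cdot\|$, so (5) follows. ∎

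**Proof of Corollary 1.** Theorem 1(ii) and (iii) give $\mathcal G\ge c\delta^{6/5}$. This proves the lower bound when $v\ge\delta^{3/5}$.

For $v<\delta^{3/5}$, take $N=\lfloor(\nu_3/(2v^2))^{1/3}\rfloor$, with $\nu_3$ from Theorem 1. This value is admissible when $\delta$ is small and $v/\delta$ is large. Since $N^3v^2\le\nu_3/2$, Theorem 1(i) and (iii) give
$$\mathcal G\ge\tfrac12\nu_3(N\delta)^2\ge c\,\delta^2v^{-4/3}.$$

For the upper bound, take $\bar K_0=K^*(\theta^\circ)$ and
$$N=\big\lceil M_0\min\{v,\delta^{3/5}\}^{-2/3}\big\rceil,\qquad\rho=\eta=1/N,$$
where $M_0\ge1$ is a constant. Then $\epsilon=3N\delta=O(\delta^{1/3})$, so Theorem 2 applies for small $\delta$. As $T\to\infty$, the bounds (6) tend to at most $M(N^2\delta^2+N^{-3})$ for $G_T$ and $M(\delta^2+N^{-3})$ for $V_T$, with $M$ independent of $M_0$. The second limit is at most $v^2$ when $M_0$ and $v/\delta$ are large. The first is $O(\delta^{6/5}+\delta^2v^{-4/3})$. ∎

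## E Proof of Proposition 1

The upper bound follows from Theorem 2 with $N=2L$, $\rho=\eta=\sqrt\delta$ and $\bar K_0=K^*(\theta^\circ)$.

For the lower bound, use the notation of Appendix B and set $a=\min\{1,\|J\|\}/4$. Let $K_t$ be the gains that the controller produces on the constant plant $\theta^\circ$. If $\|K_t-K^\circ\|>a\sqrt\delta$ for some $t$, then Lemma 1(i) finishes the proof.

Otherwise, define a second plant by
$$\theta_t=\theta^\circ+h_t[\Lambda,-\Lambda K_t],\qquad h_t=\min\{c\delta t,\sqrt\delta\}.$$
Its increments are at most $c\delta(1+\|K_{t+1}\|)+2a\delta$, which is at most $\delta$ for small $c$. For small $\delta$, it therefore belongs to $\mathcal P(\delta)$.

Since $A_t+B_tK_t=A+BK_t$, induction shows that the controller sees the same states and produces the same gains on both plants. Once $h_t=\sqrt\delta$, we have $\theta_t=\theta^\circ+\sqrt\delta\,\Xi+O(\delta)$, and hence
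$$\|K_t-K_t^*\|\ge(\|J\|-a)\sqrt\delta-M\delta\ge c\sqrt\delta .$$
Lemma 1(i) gives $g_t\ge c\delta$. ∎

## F Proof of Theorem 3

**(i)** Take $\eta=r$ from Lemma 4, and repeat the induction $z_t\le r$ of Appendix D. The interval $[t-6L+2,\,t+1]$ contains at most one switching instant. Let $\iota_t=1$ if it contains one, and $\iota_t=0$ otherwise.

At a gradient step $t$, the three latest bursts lie in $[t-6L+1,t]$. Here the initial values $\theta^\circ$ count as exact estimates from bursts at negative times. At least two of the three bursts see a constant plant. By Lemma 2 with $\delta'=0$, their estimates are within $M\psi+\delta\iota_t$ of $\theta_t$.

The median of three numbers lies between any two of them. The median estimate is therefore within $2(M\psi+\delta\iota_t)$ of $\theta_t$, regardless of the third estimate. We also have $\|K_{t+1}^*-K_t^*\|\le M\delta\iota_t$. Lemma 4(c) now gives
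$$z_{t+1}\le(1-\alpha\eta b_t)z_t+M(\psi+\delta\iota_t),\qquad z_0\le M\delta .$$
Since $\eta$ is a constant, iteration yields
$$z_t\le M\delta e^{-ct}+M\sum_{s=0}^{t-1}e^{-c(t-s)}(\psi+\delta\iota_s).$$
For small $\nu_1$, this closes the induction. The state bound follows as in Appendix D.

For $T\ge\tau$, we have $\sum_{s<T}\iota_s\le12LT/\tau$. Young's convolution inequality gives
$$\sum_{t<T}z_t^2\le MT\big(\delta^2/\tau+\psi^2\big).$$
The claim follows from $g_t\le M(z_t^2+\rho^2)$ and $\rho^2=\delta^2/\tau$.

**(ii)** Use $\lambda$, $\Xi$ and $J$ from Appendix B, and draw independent uniform signs $\xi_j$. Set $\theta_t=\theta^\circ+\xi_j\lambda\Xi$ for $2j\tau\le t<(2j+1)\tau$, and $\theta_t=\theta^\circ$ otherwise. For small $\delta$, every realization belongs to $\mathcal P(\delta,\tau)$.

The gain $K_{2j\tau}$ is independent of $\xi_j$. By Lemma 1(i) and $J\ne0$,
$$\mathbb Eg_{2j\tau}\ge\frac{\underline\sigma(R)}4\big\|K^*(\theta^\circ+\lambda\Xi)-K^*(\theta^\circ-\lambda\Xi)\big\|^2\ge c\delta^2 .$$
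At least $T/(2\tau)$ such instants precede $T$. Hence $\mathbb EG_T\ge c\delta^2/\tau$ on average over the signs, and therefore for some choice of them. ∎
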